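# An Exact Test for Nonincreasing Step Sizes in Fully Distributed GNE Seeking with Lipschitz Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Nash equilibria (GNEs) can be computed without exchanging multipliers by the forward primal–dual iteration of Yin, Hong and Elia. Its convergence guarantee assumes square-summable step sizes. We determine all nonincreasing step sizes that give global convergence for strongly monotone games with Lipschitz pseudo-gradient, shared linear equalities, a Slater point, and smooth convex $\sqrt L$-Lipschitz individual constraints. The answer is an explicit series test. In particular, $a/\sqrt k$ works for all such games if and only if $a\le1/\sqrt L$. Under linear independence of the active constraints, the critical schedule has error $e^{-\Omega(\sqrt k)}$. In the worst case, square-summable schedules cannot reach this order, and nonincreasing schedules that converge on the whole class cannot improve it. The threshold already appears in a two-robot placement task.

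## I. Introduction

Generalized Nash Equilibrium Problems (GNEPs) describe agents whose costs and feasible sets depend on one another's decisions [2]. Distributed solvers usually make the agents agree on the multipliers of the shared constraints [3], [4]. Yin, Hong and Elia [1] showed that, for shared linear equalities, exchanging decisions is enough. Yin [9] later obtained conditional results for shared inequalities in continuous time.

The simplest implementation in [1] is a forward discretization of Arrow–Hurwicz–Uzawa type [5], [10]. Theorem 2 of [1] gives its global convergence when the pseudo-gradient and the individual constraints are Lipschitz and
$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty .\tag{1}$$
Every iteration costs a round of communication, so it matters how much larger the steps can be.

Earlier work leaves this open. Bin, Notarnicola and Parisini [7] proved semiglobal exponential stability for strongly convex programs, with a constant step that depends on the initial set. The closest work is by Li, Pavel, Antsaklis and Lin [8], on a consensus-based iteration for games. They prove semiglobal convergence for a constant step, and global convergence for a constant step when the constraints are affine. For Lipschitz constraints their global result again assumes (1). Their divergent example [8, Example 3.6] has a constant step and quadratic constraints, so it lies outside the Lipschitz class.

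We study the iteration of [1] on the games in Assumption 1 below, whose individual constraints are $\sqrt L$-Lipschitz. Our contributions are:

1. A nonincreasing sequence gives convergence for every such game and every initialization if and only if
$$\sum_{k}\alpha_k\exp\Big(-\frac L2\sum_{j\le k}\alpha_j^2-\kappa\sum_{j\le k}\alpha_j^3\Big)=\infty\quad\text{for all }\kappa\ge0 .$$
The costs, the shared constraints and the number of agents do not enter the test. We also identify the nonincreasing sequences that work for every $L$, and so require no private data.
2. Among the sequences that pass the test, the best worst-case error is $e^{-\Theta(\sqrt k)}$, under linear independence of the active constraints. The schedule $1/\sqrt{Lk}$ attains this order, and no schedule satisfying (1) does.
3. The threshold is attained in the placement model of [1] with two robots and one task. Arbitrarily small constant steps also fail there.

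## II. Preliminaries

### A. Notations

Norms are Euclidean or induced, and $[\cdot]_+$ is the componentwise positive part. For positive steps $\alpha_1,\alpha_2,\dots$, let
$$T_k=\sum_{j\le k}\alpha_j,\qquad S_k=\sum_{j\le k}\alpha_j^2,\qquad Q_k=\sum_{j\le k}\alpha_j^3,$$
$$\Sigma(L,\kappa)=\sum_{k\ge1}\alpha_k\,e^{-LS_k/2-\kappa Q_k}.$$
In one-step estimates we drop the index $k$ and mark the next iterate by a superscript $+$. The letters $C$ and $c$ denote positive constants independent of $k$. They may change from line to line.

### B. Generalized Nash Equilibrium Problems (GNEPs)

Agent $v\in\{1,\dots,N\}$ solves
$$\min_{z_v}f_v(z_v,\mathbf z_{-v})\quad\text{subject to}\quad h_v(z_v)\le0,\quad g_v(\mathbf z)=0,$$
where $g_v$ consists of the rows of $g(\mathbf z)=A\mathbf z-\mathbf c$ that involve $z_v$. A GNE is a point at which every agent's problem is solved. Let $F$ stack the gradients $\nabla_{z_v}f_v$, let $h$ stack the $h_v$, and let $J$ be the Jacobian of $h$.

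**Assumption 1** (the class $\mathcal C(L)$, $L>0$).

1. Each $f_v$ is convex and continuously differentiable in $z_v$. The map $F$ is globally Lipschitz and strongly monotone with some modulus $\delta>0$.
2. The components of each $h_v$ are convex with locally Lipschitz gradients, and $\|h_v(z_v)-h_v(z_v')\|^2\le L\|z_v-z_v'\|^2$ for all $z_v,z_v'$.
3. There are $\bar{\mathbf z}$ and $s>0$ with $A\bar{\mathbf z}=\mathbf c$ and $h(\bar{\mathbf z})\le-s\mathbf 1$.

This is the setting of [1, Theorem 2], with the Linear Independence Constraint Qualification (LICQ) weakened to Slater's condition. Item 2 gives $\|J(\mathbf z)\|^2\le L$.

### C. Forward Discretization

**Algorithm 1** ([1, Algorithm 2]). From arbitrary $z_v^1$, $\lambda_v^1$ and $\mu_v^1\ge0$, each agent iterates
$$\begin{aligned}
z_v^+&=z_v-\alpha\,\nabla_{z_v}\big(f_v+\lambda_v^\top g_v+\mu_v^\top h_v\big),\\
\lambda_v^+&=\lambda_v+\alpha\, g_v(\mathbf z),\\
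\mu_v^+&=[\mu_v+\alpha\, h_v(z_v)]_+ .
\end{aligned}$$

**Definition 1.** A step sequence is *$L$-admissible* if $\mathbf z^k$ converges to a GNE for every game in $\mathcal C(L)$ and every initialization.

As observed in [1], all copies of a shared multiplier receive the same increments. Put $\lambda^k=\sum_{j<k}\alpha_jg(\mathbf z^j)$, which lies in the range of $A$. Put $\tilde F=F+\mathbf b$, where the constant vector $\mathbf b$ has blocks $\nabla_{z_v}\big((\lambda_v^1)^\top g_v\big)$. The state $x=(\mathbf z,\lambda,\mu)$ then obeys
$$\begin{gathered}
\mathbf z^+=\mathbf z-\alpha d,\qquad \lambda^+=\lambda+\alpha(A\mathbf z-\mathbf c),\qquad \mu^+=[\mu+\alpha h(\mathbf z)]_+,\\
d:=\tilde F(\mathbf z)+A^\top\lambda+J(\mathbf z)^\top\mu .
\end{gathered}\tag{2}$$

Call $x^\star$ a *KKT point* if $d=0$ there, $A\mathbf z^\star=\mathbf c$, and $0\le\mu^\star\perp h(\mathbf z^\star)\le0$. A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution [13, Theorem 2.3.3]. With Slater's condition, it follows that KKT points exist and all have the same $\mathbf z^\star$. This point is a GNE: agent $v$'s KKT conditions hold with $\lambda_v^1$ plus its own rows of $\lambda^\star$.

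## III. An Exact Step-Size Condition

The condition to be established is
$$\Sigma(L,\kappa)=\infty\qquad\text{for all }\kappa\ge0.\tag{3}$$
If $\sum\alpha_k^3<\infty$, only $\kappa=0$ needs checking. For nonincreasing steps, (3) implies $T_k\to\infty$ and $\alpha_k\to0$.

The following picture motivates (3). A large multiplier $\mu$ throws the decision back and forth across its feasible set, with average constraint violation about $L\alpha\mu/2$. Each step therefore multiplies $\mu$ by about $1+L\alpha^2/2$. Meanwhile the slack of the constraint subtracts an amount proportional to $\alpha$. Condition (3) says that the subtraction wins from every starting point.

### A. Convergence Analysis

We first show that trajectories keep returning to a bounded set. The use of a Slater point to control multipliers is classical; see [6]. The cross term $X$ below is of the kind used in [7], [8]. We choose its weight to remove the shared constraints from the leading coefficient, and add a saturated term $Z$ to drain $\lambda$.

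**Lemma 1.** *For a game in $\mathcal C(L)$ and nonincreasing steps satisfying (3), every trajectory has $\liminf_k\|x^k\|<\infty$.*

*Proof.* Take $k$ large, so that $\alpha$ is small. Let
$$y=\mathbf z-\bar{\mathbf z},\qquad u=A^\top\lambda,\qquad w=J(\mathbf z)^\top\mu,$$
$$Y=1+\|y\|^2,\qquad V=Y+\|\lambda\|^2+\|\mu\|^2,\qquad E=\alpha^2\sqrt{YV}.$$
Assumption 1 gives $\|\tilde F\|^2+\|Ay\|^2+\|h\|^2\le CY$, $\|d\|^2\le CV$ and $V^+\le CV$. Since $\lambda$ is in the range of $A$, there is $\sigma>0$ with $\|u\|\ge\sigma\|\lambda\|$.

Strong monotonicity gives $2y^\top\tilde F(\mathbf z)\ge\delta Y-C$. Convexity gives
$$\mu^\top(h(\mathbf z)-J(\mathbf z)y)\le\mu^\top h(\bar{\mathbf z})\le-s\|\mu\|.$$
Expanding the squares in (2), we get
$$V^+\le V-\alpha\delta Y-2\alpha s\|\mu\|+\alpha^2\|d\|^2+C\alpha+CE.\tag{4}$$
Since $\|d\|^2=\|w\|^2+2(u+\tilde F)^\top d-\|u+\tilde F\|^2$,
$$\alpha^2\|d\|^2\le L\alpha^2\|\mu\|^2+2\alpha^2u^\top d+CE.\tag{5}$$

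Let $X=2\alpha u^\top y$. Using $u^+-u=\alpha A^\top Ay$, we have
$$\begin{aligned}
X^+-X&=2(\alpha^+-\alpha)(u^+)^\top y^++2\alpha(u^+-u)^\top y^+-2\alpha^2u^\top d\\
&\le C(\alpha-\alpha^+)V+CE-2\alpha^2u^\top d .
\end{aligned}\tag{6}$$

Let $Z=\psi(\lambda)^\top Ay$, where $\psi(\lambda)=\lambda/\max\{1,\|\lambda\|\}$. The map $\psi$ is nonexpansive and bounded by one, and $\psi(\lambda)^\top Au\ge\sigma^2(\|\lambda\|-1)$. Hence, for some $C_1$,
$$\begin{aligned}
Z^+-Z&=(\psi(\lambda^+)-\psi(\lambda))^\top A(y-\alpha d)-\alpha\psi(\lambda)^\top Ad\\
&\le-\alpha\sigma^2\|\lambda\|+C_1\alpha(Y+\|\mu\|)+CE .
\end{aligned}\tag{7}$$

Fix $\eta>0$ with $\eta C_1\le\min\{\delta/2,s\}$ and $\eta\|A\|\le1/2$, and set $W=V+X+\eta Z$. For large $k$ we have $|W-V|\le(Y+\|\lambda\|^2)/2$. Thus
$$\|\mu\|^2\le W,\qquad V/2\le W\le3V/2 .$$

Now combine (4), (5), (6) and $\eta$ times (7). The terms $2\alpha^2u^\top d$ cancel. By Young's inequality, the total multiple of $E$ is at most $\delta\alpha Y/4+C\alpha^3V$. The remaining negative terms are
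$$-\alpha\big(\delta Y/4+s\|\mu\|+\eta\sigma^2\|\lambda\|\big)\le-c\alpha\sqrt W .$$
So there are $\kappa,c_1>0$ such that
$$W^+\le q^2W-c_1\alpha\sqrt W+C\alpha,\qquad q:=\exp\Big(\tfrac L2\alpha^2+\kappa\alpha^3+\kappa(\alpha-\alpha^+)\Big).$$

Suppose that $\|x^k\|\to\infty$. From some index $k_0$ on, $W^+\le q^2W-c_1\alpha\sqrt W/2$ and $q\le2$. Therefore $\sqrt{W^+}\le q\sqrt W-c_1\alpha/8$. Dividing by $q_{k_0}\cdots q_k$ and summing gives
$$\sum_{k\ge k_0}\frac{\alpha_k}{q_{k_0}\cdots q_k}\le\frac8{c_1}\sqrt{W_{k_0}} .$$
Since $q_{k_0}\cdots q_k\le e^{\kappa\alpha_1}e^{LS_k/2+\kappa Q_k}$, this contradicts (3). ∎

Next we show that a sufficiently late return captures the trajectory. Under (1), the discretization errors of a bounded trajectory are automatically summable, and the argument of Robbins and Siegmund [11] applies. Here their summability has to be proved.

**Lemma 2.** *Consider a game in $\mathcal C(L)$ and nonincreasing steps with $\alpha_k\to0$ and $T_k\to\infty$. If $\liminf_k\|x^k\|<\infty$, then $x^k$ converges to a KKT point. The multipliers of the constraints inactive at $\mathbf z^\star$ are eventually zero.*

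*Proof.* Fix a KKT point $x^\star$, and let $e=\mathbf z-\mathbf z^\star$ and $D=\|x-x^\star\|^2$. Convexity gives
$$(\mu-\mu^\star)^\top(h(\mathbf z)-h(\mathbf z^\star))\le e^\top\big(J(\mathbf z)^\top\mu-J(\mathbf z^\star)^\top\mu^\star\big).$$
Also $\mu^\star=[\mu^\star+\alpha h(\mathbf z^\star)]_+$, and $[\cdot]_+$ is nonexpansive. Hence
$$D^+\le D-2\delta\alpha\|e\|^2+\alpha^2\big(\|d\|^2+(\|A\|^2+L)\|e\|^2\big).$$
For large $k$ this gives
$$D^+\le D-\delta\alpha\|e\|^2+\alpha^2\|d\|^2 .\tag{8}$$

Choose $R$ with $D_k\le R$ infinitely often. We claim that if $D_k\le R+2$ for $i\le k\le l$, then
$$\sum_{k=i}^{l-1}\alpha_k^2\|d^k\|^2\le C_2\alpha_i+C_2\sum_{k=i}^{l-1}\alpha_k^2\|e^k\|^2,\tag{9}$$
with $C_2$ independent of $i$ and $l$.

To prove this, let $p=A^\top(\lambda-\lambda^\star)+J(\mathbf z^\star)^\top(\mu-\mu^\star)$. On the set $D\le R+2$ we have $\|d-p\|\le C\|e\|$. Since $\|d\|^2\le2p^\top d+\|d-p\|^2$,
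$$\alpha^2\|d\|^2\le2\alpha p^\top(e-e^+)+C\alpha^2\|e\|^2 .$$
The vectors $p$ and $e$ are bounded and the steps are nonincreasing. Summation by parts therefore gives
$$\sum_{k=i}^{l-1}\alpha_k(p^k)^\top(e^k-e^{k+1})\le C\alpha_i+\sum_{k=i}^{l-1}\alpha_{k+1}\|p^{k+1}-p^k\|\,\|e^{k+1}\| .\tag{10}$$

The increments of $\lambda$, and of the multipliers of constraints active at $\mathbf z^\star$, have size at most $C\alpha\|e\|$. Their contribution to (10) is at most
$$C\sum_{k=i}^{l-1}\alpha_k\alpha_{k+1}\|e^k\|\,\|e^{k+1}\|\le C\alpha_i+C\sum_{k=i}^{l-1}\alpha_k^2\|e^k\|^2 .$$

For an inactive constraint $j$,
$$[(h(\mathbf z))_j]_+\le\big[\sqrt L\|e\|-|(h(\mathbf z^\star))_j|\big]_+\le C\|e\|^2 .$$
The identity $|t|=2[t]_+-t$ then gives $|(\mu^+-\mu)_j|\le C\alpha\|e\|^2+(\mu-\mu^+)_j$. Moreover,
$$\sum_{k=i}^{l-1}\alpha_k(\mu^k-\mu^{k+1})_j\le\alpha_i(\mu^i)_j\le C\alpha_i .$$
Since $\alpha_{k+1}\|e^{k+1}\|\le C\alpha_k$, the contribution of the inactive constraints obeys the same bound as that of the active ones. This proves (9).

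Now take a large $i$ with $D_i\le R$ and $C_2\alpha_i\le\min\{1,\delta/2\}$. By (8), we may also assume that $D_k\le R+1$ implies $D_{k+1}\le R+2$ for $k\ge i$. Induction on $l$, using (8) and (9), gives
$$D_l+\frac\delta2\sum_{k=i}^{l-1}\alpha_k\|e^k\|^2\le R+1\qquad(l\ge i).$$
So the trajectory is bounded and $\sum\alpha_k\|e^k\|^2<\infty$. By (9), $\sum\alpha_k^2\|d^k\|^2<\infty$. As (8) holds for every KKT point $x'$, each distance $\|x^k-x'\|$ converges.

By boundedness, $e^k$ and $d^k$ change by at most $C_3\alpha_k$ per step. Given $\varepsilon>0$, each index $k$ therefore starts a window of total step length at least $\varepsilon/(2C_3)$ on which both stay within $\varepsilon/2$ of their values at $k$.

- If $\|e^k\|\ge\varepsilon$ infinitely often, these windows contradict $\sum\alpha_k\|e^k\|^2<\infty$. Thus $\mathbf z^k\to\mathbf z^\star$.
- If $\|d^k\|\ge\varepsilon$ infinitely often, then $\mathbf z$ moves by at least $\varepsilon^2/(4C_3)$ across each such window. This contradicts convergence of $\mathbf z^k$, so $d^k\to0$.

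Each inactive constraint is eventually bounded above by a negative number. Since $T_k\to\infty$, its multiplier reaches zero and stays there. Every cluster point is therefore a KKT point. The distance to such a point converges, so its limit is zero. ∎

### B. A Divergent Game

Let $\Omega$ be the rotation of the plane by $\pi/2$. Define $\phi(r)=(1+r^2)/2$ for $r\le1$ and $\phi(r)=r$ for $r\ge1$. Consider two agents in $\mathbb R^2$ with
$$f_v=\frac\delta2\|z_v\|^2+\omega\,z_v^\top\Omega z_{3-v},\qquad h_v=\phi(\|z_v\|)-2,\qquad g=z_1+z_2 .\tag{11}$$
The map $F$ is linear with $\mathbf z^\top F(\mathbf z)=\delta\|\mathbf z\|^2$. The gradient of $h_v$ is the projection onto the unit disc, and the origin is a Slater point. So the game belongs to $\mathcal C(1)$.

Algorithm 1 preserves the relations $z_2=-z_1$, $\lambda_1=\lambda_2=0$ and $\mu_1=\mu_2=:\nu$. With $r=\|z_1\|$ and $m=\alpha\nu$, it becomes
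$$\begin{aligned}
(r^+)^2&=\big(m\min\{r,1\}-(1-\delta\alpha)r\big)^2+\omega^2\alpha^2r^2,\\
\nu^+&=[\nu+\alpha(\phi(r)-2)]_+\ \ge\ \nu+\alpha(r-2).
\end{aligned}\tag{12}$$

Call $j$ a *drop* if $1/\alpha_{j+1}-1/\alpha_j>1$. After a drop the iterate may land near the origin, where the oscillation stops. The rotation term prevents it from landing too close.

**Lemma 3.** *Let $\kappa\ge0$ and $\delta=2+4\kappa$. Let the steps be nonincreasing, with $\alpha_1\le1/(4\delta)$, $T_k\to\infty$ and $\Sigma:=\Sigma(1,\kappa)<\infty$. There is $\bar\nu$ such that every solution of (12) with $\nu_1\ge\bar\nu$ and $r_1\ge1$ satisfies $\nu_k\to\infty$ and $\limsup_k r_k=\infty$, in each of these cases:*

*(i) $\omega=1$;*

*(ii) $\omega=0$, there are no drops, and $r_1\le m_1-1$.*

*In case (ii), $r_k\ge1$ for all $k$.*

*Proof.* Let $P_k=e^{S_k/2+\kappa Q_k}$. Then $1\le P_{k+1}/P_k\le e^{\alpha_k^2}\le2$. Also $P_k\to\infty$, because $\Sigma<\infty$ and $T_k\to\infty$. Hence
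$$\sum_{j\ge k}\frac{\alpha_j}{P_j}\ge\frac1{\alpha_k}\sum_{j\ge k}\frac{\alpha_j^2}{P_j}\ge\frac1{\alpha_k}\sum_{j\ge k}\Big(\frac1{P_j}-\frac1{P_{j+1}}\Big)=\frac1{\alpha_kP_k}.$$
It follows that
$$\alpha_kP_k\ge1/\Sigma,\qquad \alpha_kP_k\to\infty .\tag{13}$$

*Step 1: growth outside the unit disc.* Let $\beta=(e^{\alpha^2/2+\kappa\alpha^3}-1)/\alpha$, which is an increasing function of $\alpha$. Put $\tau=(\delta-1)\alpha/2\le1/8$. From $e^t-1\le t+t^2$ on $[0,1]$,
$$\beta\le\frac\alpha2+\kappa\alpha^2+\alpha^3\le\frac\alpha2(1+\tau)\le\alpha .$$
Since $2-\delta\alpha+\alpha\beta\le2(1-\tau)$, we obtain
$$\beta(2-\delta\alpha+\alpha\beta)\le\alpha .\tag{14}$$

Let $U=\nu+\beta r$. By (12), we always have
$$U^+\ge\nu^+\ge U-2\alpha .\tag{15}$$
If $r\ge1$, then $r^+\ge\alpha\nu-(1-\delta\alpha)r$. Using $\beta^+\le\beta$ and (14),
$$\begin{aligned}
U^+&\ge(1+\alpha\beta^+)\nu+\big(\alpha-\beta^+(1-\delta\alpha)\big)r-2\alpha\\
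&\ge(1+\alpha\beta^+)U-2\alpha\ \ge\ \frac{P^+}{P}\,U-2\alpha .
\end{aligned}$$
The last step holds because $P^+/P=1+\alpha^+\beta^+$.

Define $B_k=\sum_{j<k,\ r_j<1}\alpha_j^2$. Iterate the two bounds on $U^+$ after dividing by $P^+$, and apply (15) once more. This gives
$$\frac{\nu_{k+1}}{P_k}\ge e^{-B_k}\frac{\nu_1}{P_1}-2\Sigma .\tag{16}$$

*Step 2: visits to the unit disc have bounded total cost.* Suppose $m_j\ge9$ for all $j\le k$. We show that
$$B_k\le B:=\sum_{n\ge1}\frac{1+\log_2n}{n^2}<\infty .$$
Call $j$ *balanced* if $(1-\delta\alpha_j)r_j\le m_j-1$. For $j\le k$:

(a) If $j$ is balanced and $r_j\ge1$, then $r_{j+1}\ge1$.

(b) If $r_j<1$, then $j$ is balanced and $r_{j+1}\ge2r_j$.

(c) If $j$ is balanced and is not a drop, then $j+1$ is balanced.

Statements (a) and (b) follow directly from (12). For (c), a balanced index satisfies
$$r^+\le m\min\{r,1\}-\big(1-(\delta+1)\alpha\big)r\le m-1+(\delta+1)\alpha,$$
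since the middle expression is largest at $r=1$. The absence of a drop means $\alpha^+\ge\alpha(1-\alpha^+)$. Hence $\alpha\le2\alpha^+$ and
$$m^+\ge\alpha^+(\nu-2\alpha)\ge(1-\alpha^+)m-\alpha^+ .$$
Together these give
$$m^+-1-(1-\delta\alpha^+)r^+\ge\alpha^+\big((\delta-1)m-3(\delta+1)\big)\ge0,$$
where we used $m\ge9$ and $\delta\ge2$. This proves (c).

In case (ii), index 1 is balanced. By (a) and (c), $r_j\ge1$ for all $j\le k$, so $B_k=0$.

In case (i), let $t_1<t_2<\cdots$ be the indices $t<k$ with $r_t\ge1>r_{t+1}$. By (a), no $t_n$ is balanced. By (b), each $t_n+1$ is balanced. So by (c), a drop lies strictly between $t_n$ and $t_{n+1}$. It follows that $1/\alpha_{t_n}\ge n$.

The rotation term in (12) gives $r_{t_n+1}\ge\alpha_{t_n}$. By (b), the $n$-th visit contributes at most $1+\log_2(1/\alpha_{t_n})$ terms to $B_k$, each at most $\alpha_{t_n}^2$. Since $(1+\log_2t)/t^2$ decreases for $t\ge1$, we get $B_k\le B$.

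*Step 3: induction.* Choose $\bar\nu$ with $\alpha_1\bar\nu\ge9$ and $e^{-B}\bar\nu/P_1\ge20\Sigma$. Then $m_1\ge9$. If $m_j\ge9$ for $j\le k$, Step 2 and (16) give
$$\nu_{k+1}\ge18\Sigma P_k\ge9\Sigma P_{k+1}.$$
By (13), $m_{k+1}\ge9$. These bounds therefore hold for all $k$, and both $\nu_k$ and $m_k$ tend to infinity.

Every visit to the unit disc is finite, so $r_k\ge1$ infinitely often. At those indices, $r_k+r_{k+1}\ge m_k$. Hence $\limsup_k r_k=\infty$. ∎

The three lemmas give the main result.

**Theorem 1.** *A positive nonincreasing step sequence is $L$-admissible if and only if it satisfies (3). In that case all multipliers converge as well. If (3) fails and $T_k\to\infty$, then some two-agent game in $\mathcal C(L)$ with quadratic costs has a trajectory that starts with zero multipliers and has unbounded decisions and multipliers.*

*Proof.* Lemmas 1 and 2 give sufficiency and convergence of the multipliers.

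For necessity, multiply all costs and constraints in (11) by $G\in(0,\sqrt L\,]$. The new game lies in $\mathcal C(L)$. Its iterates with steps $\alpha_k$ are those of (11) with steps $G\alpha_k$.

Suppose first that $\sum\alpha_k<\infty$. Take a closed ball of states whose decisions are all infeasible, and start at its center. Inside the ball, each step has length at most $CG\alpha_k$. For small $G$ the trajectory never leaves the ball, so it does not converge to a GNE.

Now suppose $T_k\to\infty$ and $\Sigma(L,\kappa_0)<\infty$. We choose $G$ and $\kappa$ as follows.

- If $\alpha_k\to0$, take $G=\sqrt L$ and $\kappa=\kappa_0/G^3$.
- Otherwise take $\kappa=0$ and $G\le\min\{\sqrt L,1/(8\alpha_1)\}$. The terms of the relevant series then decay geometrically.

In either case, some tail $(G\alpha_k)_{k\ge k_0}$ with $k_0\ge2$ meets the step-size hypotheses of Lemma 3.

Take $\delta=2+4\kappa$, $\omega=1$ and $\nu_1=0$. For steps of any size, (12) gives
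$$r_{k+1}\ge G\alpha_kr_k,\qquad \nu_{k_0}\ge G\alpha_{k_0-1}(r_{k_0-1}-2).$$
A large enough $r_1$ thus ensures $r_{k_0}\ge1$ and $\nu_{k_0}\ge\bar\nu$. Lemma 3(i) applies from index $k_0$. ∎

**Remark 1.** Requiring LICQ does not enlarge the set of admissible nonincreasing sequences. In (11), give each agent one more scalar variable with a separate strongly convex quadratic cost, and let the shared constraint involve only these two scalars. LICQ then holds at every feasible point, and (12) is unchanged.

An advantage of (1), stressed in [1], is that it uses no private data. The second part of the next result describes all nonincreasing schedules with this property.

**Corollary 1.**

*(a) Let $a>0$, $k_0\ge0$ and $0\le\theta\le1$. The sequence $a(k+k_0)^{-\theta}$ is $L$-admissible if and only if $\theta>1/2$, or $\theta=1/2$ and $a\le1/\sqrt L$.*

*(b) A positive nonincreasing sequence is $L$-admissible for every $L$ if and only if*
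$$T_k\to\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{S_k}{\log T_k}=0 .$$

*Proof.* (a) For $\theta>1/2$, both $S_k$ and $Q_k$ are bounded, so (3) holds. For $\theta<1/2$, $S_k$ grows as a power of $k$, so (3) fails. For $\theta=1/2$, $Q_k$ is bounded and $S_k=a^2\log k+O(1)$. The terms of $\Sigma(L,\kappa)$ are then comparable to $k^{-(1+La^2)/2}$.

(b) Since $Q_k\le\alpha_1S_k$, condition (3) holds for all $L$ exactly when $\sum\alpha_ke^{-tS_k}=\infty$ for all $t>0$. The $k$-th partial sum is at least $T_ke^{-tS_k}$, which proves sufficiency. Conversely, divergence of the series requires $T_k\to\infty$. If $S_k\ge\varepsilon\log T_k$ eventually, take $t=2/\varepsilon$. The terms are then eventually at most $\alpha_k/T_k^2\le1/T_{k-1}-1/T_k$, so the series converges. ∎

For example, $\alpha_k=(k\log(k+1))^{-1/2}$ works for every $L$, although it violates (1).

### C. The Best Convergence Rate

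Theorem 1 limits how fast $T_k$ can grow, and hence how fast a globally convergent schedule can be. Part (a) below uses a small primal–dual cross term, as in [12], [9].

**Theorem 2.**

*(a) Let the steps be nonincreasing and $L$-admissible, and let the game be in $\mathcal C(L)$. Suppose the rows of $A$ and the gradients of the individual constraints active at the limit $\mathbf z^\star$ are linearly independent. Then $\|\mathbf z^k-\mathbf z^\star\|\le Ce^{-cT_k}$, with constants depending on the game, the steps and the initialization. For $\alpha_k=1/\sqrt{Lk}$, the error is $e^{-\Omega(\sqrt k)}$.*

*(b) There is a game in $\mathcal C(L)$ on which every nonincreasing $L$-admissible sequence has a trajectory that satisfies the hypothesis of (a) and*
$$\liminf_{k\to\infty}\frac{\log(1/\|\mathbf z^k-\mathbf z^\star\|)}{\sqrt k}\le4 .$$
*Along this trajectory, the ratio tends to $4$ if $\alpha_k=1/\sqrt{Lk}$, and to $0$ if (1) holds.*

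*Proof.* (a) Use the notation of Lemma 2, with $x^\star$ the limit of the trajectory. For large $k$ the inactive multipliers vanish. Thus $\|p^+-p\|\le C\alpha\|e\|$, and linear independence gives $D\le\|e\|^2+C\|p\|^2$. We also have $\|d-p\|\le C\|e\|$ and $\|d\|^2\le CD$. Hence
$$(p^+)^\top e^+-p^\top e=(p^+-p)^\top e^+-\alpha p^\top d\le-\frac\alpha2\|p\|^2+C\alpha\|e\|^2+C\alpha^2D .$$
For a small fixed $\eta>0$, the function $H=D+\eta p^\top e$ lies between $D/2$ and $2D$. By (8), for large $k$,
$$H^+\le H-\frac\alpha2\big(\delta\|e\|^2+\eta\|p\|^2\big)+C\alpha^2D\le(1-c\alpha)H .$$
Iterating proves (a).

(b) We first show that
$$\liminf_kT_k/\sqrt k\le2/\sqrt L .\tag{17}$$
Otherwise $T_k\ge\gamma\sqrt k$ eventually, for some $\gamma>2/\sqrt L$. Then
$$\sum_{j\le k}T_j^{-2}\le\gamma^{-2}\log k+O(1)\le2\gamma^{-2}\log T_k+O(1).$$
Monotonicity gives $\alpha_j/T_j\le1/j$. So $\log(T_j/T_{j-1})\le\alpha_j/T_j+j^{-2}$ for $j\ge2$, and
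$$\sum_{j\le k}\alpha_j/T_j\ge\log T_k-O(1).$$
Summing $\alpha_j^2\ge\gamma^2\alpha_j/T_j-\gamma^4/(4T_j^2)$ now gives $S_k\ge\frac{\gamma^2}2\log T_k-O(1)$. Therefore
$$\Sigma(L,0)\le C\sum_k\alpha_kT_k^{-L\gamma^2/4}<\infty,$$
by comparison with an integral. This contradicts Theorem 1 and proves (17).

Take the game (11) with $\delta=2$ and $\omega=1$, scaled by $\sqrt L$. Start with $\nu_1=0$, and write $a_k=\sqrt L\alpha_k$. As long as $r_k\le2$, the multipliers remain zero and
$$r_{k+1}=r_k\sqrt{(1-2a_k)^2+a_k^2}.$$
These factors are positive and eventually less than one. For a small enough $r_1>0$, the recursion therefore holds for all $k$, and
$$\log(1/r_k)=(2\sqrt L+o(1))\,T_k .$$
The limit is $\mathbf z^\star=0$. No individual constraint is active there, and $A$ has full row rank.

The bound now follows from (17). For $\alpha_k=1/\sqrt{Lk}$ we have $T_k\sim2\sqrt{k/L}$. Under (1), the Cauchy–Schwarz inequality applied to tails gives $T_k=o(\sqrt k)$. ∎

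## IV. Multi-Robot Placement Problem

The threshold is present in the placement model of [1]. Take two robots with anchors at the origin and range $2$. They share one task centered at the origin and have a common coordination weight $\rho\ge0$:
$$f_v=\|z_v\|^2+\rho\|z_1-z_2\|^2,\qquad\|z_v\|\le2,\qquad z_1+z_2=0 .$$
We write the range constraint as $h_v=\phi(\|z_v\|)-2\le0$. This describes the same disc and differs from $\|z_v\|-2$ only where $\|z_v\|<1$. The pseudo-gradient is the gradient of $\|\mathbf z\|^2+\rho\|z_1-z_2\|^2$, so the game is in $\mathcal C(1)$.

**Corollary 2.** *In this game, let $\alpha_k=a/\sqrt{k+k_0}$, where $a>0$ and $k_0\ge0$ is large enough that $\alpha_1\le1/(8+16\rho)$. Algorithm 1 converges to a GNE from every initialization if and only if $a\le1$.*

*For $a>1$, and also for every constant step in $(0,1/(8+16\rho)]$, there is a trajectory with unbounded robot positions. It is also a trajectory for the unsmoothed constraint $\|z_v\|-2\le0$.*

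*Proof.* Corollary 1(a) gives convergence for $a\le1$.

When $z_2=-z_1$, we have $\nabla_{z_v}f_v=(2+4\rho)z_v$. So (12) holds with $\omega=0$ and $\delta=2+4\rho$. Both remaining schedules have no drops and satisfy $\Sigma(1,\rho)<\infty$. Apply Lemma 3(ii) with $r_1=1$ and $\nu_1$ large. The resulting trajectory has $r_k\ge1$ throughout, where the two constraint functions and their gradients agree. ∎

**Remark 2.** Divergence does not require a symmetric initialization. Add a third robot with the same anchor and range but no task. Its pair $(\|z_3\|,\mu_3)$ follows (12) with $\delta=2$ and $\omega=0$, whatever the other robots do. For the divergent schedules of Corollary 2, Lemma 3(ii) then applies on the open set of initial states with $\mu_3>\bar\nu$ and $1<\|z_3\|<\alpha_1\mu_3-1$.

## V. Conclusion

For nonincreasing steps and the games of Assumption 1, condition (3) is exactly what the forward discretization of [1] needs for global convergence. Square summability can be dropped, and $1/\sqrt{Lk}$ is admissible, but no larger multiple of it is. Under linear independence of the active constraints, this schedule has the best worst-case order of convergence among admissible nonincreasing schedules.

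Both directions of the proof use monotonicity of the steps. Nonmonotone sequences satisfying (1) are covered by [1], and we do not characterize the other nonmonotone sequences. Steps chosen adaptively from the iterates are also outside the scope of the lower bounds.
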